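# The sampling bias of linear optimal partial transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear optimal partial transport (LOPT) discrepancy compares two positive measures through their partial transport plans from a common reference. In practice it is evaluated on samples. In this paper, we compute its large-sample limit for arbitrary densities on $\mathbb R^d$, a fixed penalty, and independent samples. The limit is the population discrepancy plus a bias, which is given by a copula arising from Poisson matching. If both targets use some region of positive reference mass only partly, the bias vanishes exactly when the reference sample is negligible in size compared with the target samples. It is largest, and has a closed form, when the reference is known exactly. Besides this lower bound, we show that coarse references and pooled weights both restore consistency. We apply the results to Gaussian translates and to nearest-neighbor comparisons.

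## 1 Introduction

Linearization makes optimal transport (OT) practical for large collections of measures. Each measure is transported once from a fixed reference, and the resulting maps are compared in place of the measures. The idea was introduced for the Wasserstein distance [2] and later extended to the Hellinger–Kantorovich (HK) distance [3].

Bai, Medri, Diaz Martin, Khan and Kolouri [1] extended it to optimal partial transport (OPT) [5, 6]. Their LOPT embedding records a velocity field together with the *active part* of the reference, that is, the part that is transported. Their discrepancy compares active parts in total variation. They test it on Gaussian samples, with a sampled reference of the same size as the targets.

This raises the question of whether the computed discrepancy approaches that of the underlying measures. For linearized OT, Sarrazin and Schmitzer [4] proved that barycentric projections converge under discretization. They also analyzed the continuity of the HK logarithmic map. We know of no such result for LOPT. Total variation is not weakly continuous, but this does not settle the question, because the two active parts live on the same atoms and both are chosen by optimization. One has to find out how often two independent samples select the same atoms.

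Work on random Euclidean matching has mostly concerned the cost [10, 11] or processes of equal intensity [12]. We need the set of matched points when the intensities differ. Our main tool is a comparison principle related to Shapley's substitution property for assignments [8] and to the $L^1$-contraction of Jacobs, Kim and Tong [7]. We combine it with the boundary functionals of subadditive Euclidean optimization [9, 10]. Monotonicity and mass balance play similar roles in the stable allocations of [13].

**Contributions:** We consider measures with densities, a fixed penalty, and independent samples. Let $r$ be the limiting ratio of the sampling rates of the reference and the targets. We prove that sampling replaces the minimum $a_1\wedge a_2$ of the two active fractions by a copula $\Theta_r(a_1,a_2)$, which depends only on $r$ and the dimension (Theorem 3.6). For $0<r<\infty$ and $0<a,b<1$,
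$$ab=\Theta_\infty(a,b)\le\Theta_r(a,b)<\Theta_0(a,b)=a\wedge b .$$
Hence LOPT is inconsistent exactly when $r>0$ and both active fractions lie in $(0,1)$ on a set of positive reference mass. For generic means, this includes the Gaussian experiment of [1] with at least three targets, at every penalty. We prove a similar lower bound for well-separated deterministic references and continuous target densities. On the positive side, for every reference with $N$ atoms, $n$ samples from a probability density estimate the active part with error $O(\sqrt{N/n})$, and this order is sharp. Pooling nearby atoms gives a consistent discrepancy that still costs linear time per pair.

**Organization:** Section 2 recalls OPT and LOPT and fixes the sampling model. Section 3 constructs the copula and states the limit theorems. Section 4 gives applications. All proofs are in the appendix.

## 2 Background: OPT and LOPT

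### 2.1 Static Formulation of Optimal Partial Transport

Let $\rho,\mu$ be finite positive measures on $\mathbb R^d$, and let $|\cdot|$ denote total variation. The set $\Gamma_\le(\rho,\mu)$ consists of the plans $\gamma$ with marginals $\gamma_0\le\rho$ and $\gamma_1\le\mu$. For $\lambda>0$,
$$OPT_\lambda(\rho,\mu)=\min_{\gamma\in\Gamma_\le(\rho,\mu)}\int\|x-y\|^2d\gamma+\lambda\big(|\rho|+|\mu|-2|\gamma|\big).$$
We let the reward for transporting mass depend on position (compare [17]). For a bounded Lipschitz function $w\ge0$, consider
$$\max_{\gamma\in\Gamma_\le(\rho,\mu)}\int\big(w(y)-\|x-y\|^2\big)\,d\gamma(x,y).\tag{1}$$
We call the integral the *gain* of $\gamma$. OPT is the case $w\equiv2\lambda$. Maximizers exist and are concentrated on $\{\|x-y\|^2\le w(y)\}$.

Adding an isolated point to each side, as in [5], turns (1) into a balanced problem with the bounded continuous gain $(w(y)-\|x-y\|^2)_+$. The classical theory [14, Theorems 5.10 and 5.20] then gives two facts.

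*Duality.* There are bounded Lipschitz functions $\varphi,\psi\ge0$ with $\varphi(x)+\psi(y)\ge w(y)-\|x-y\|^2$ such that every optimal $\gamma$ satisfies
$$\varphi(x)+\psi(y)=w(y)-\|x-y\|^2\ \ \gamma\text{-a.e.},\qquad \int\varphi\,d(\rho-\gamma_0)=\int\psi\,d(\mu-\gamma_1)=0.\tag{2}$$
Conversely, for any pair of measures, an admissible plan satisfying (2) is optimal.

*Stability.* If $\rho_n\to\rho$ and $\mu_n\to\mu$ weakly, then optimal plans for $(\rho_n,\mu_n)$ are tight, and their limit points are optimal for $(\rho,\mu)$.

When the optimal plan is unique, we write $A(\rho,\mu;w):=\gamma_0$ for the **active part**, and we omit $w$ when $w\equiv2\lambda$. The next lemma covers every problem that we use. It is essentially known: see [5, 6] for (a), and compare [12, Proposition 9] for (c).

**Lemma 2.1.** *The optimal plan for (1) is unique in each of the following cases.*

*(a) $w\equiv2\lambda$, $\rho=f_0\,dx$ and $\mu=f\,dx$. The plan is induced by a map $\mathrm{id}+u$. If $\gamma_0=a\rho$, then $a=f/f_0$ and $u=0$ at $\rho$-almost every point of $\{a<1\}$.*

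*(b) $\rho$ has a density and $\mu$ is finitely supported. The plan is induced by a map, and $\gamma_0$ is the restriction of $\rho$ to a set. For constant $w$, the roles of $\rho$ and $\mu$ can be exchanged.*

*(c) Both measures are finitely supported, and the vector of atom locations of $\rho$ avoids a Lebesgue-null set that depends only on $w$ and the atom locations of $\mu$. For constant $w$, the roles can again be exchanged.*

### 2.2 Linear Optimal Partial Transport Embedding

Fix a reference $\mu^0$ and optimal plans $\gamma^j$ for $OPT_\lambda(\mu^0,\mu^j)$, $j=1,2$. Let $\bar\mu^j=\gamma^j_0$ be the active part and $\nu^j=\mu^j-\gamma^j_1$ the created part. Let $u^j(x)$ be the conditional mean of $y-x$ given $x$ under $\gamma^j$, set to zero on inactive points. The **LOPT discrepancy** of [1] is
$$LOPT_{\mu^0}(\mu^1,\mu^2)=\int\min\big(\|u^1-u^2\|^2,2\lambda\big)\,d(\bar\mu^1\wedge\bar\mu^2)+\lambda|\bar\mu^1-\bar\mu^2|+\kappa\lambda\big(|\nu^1|+|\nu^2|\big).\tag{3}$$
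We call the summands the *velocity*, *mass* and *creation* terms. In [1], $\kappa=1$ is used to approximate OPT and $\kappa=0$ is used otherwise. Our results hold for both values unless we specify one.

### 2.3 LOPT in the Sampled Setting

From now on, $\lambda>0$ is fixed and $\mu^j=f_j\,dx$, $j=0,1,2$, are nonzero finite measures. Their samples are
$$\mu^j_n=\frac1n\sum_{k\le\lfloor n|\mu^j|\rfloor}\delta_{X^j_k},$$
where the $X^j_k\sim\mu^j/|\mu^j|$ are all independent. The reference is sampled at rate $N=N(n)$. We allow $N=\infty$, with $\mu^0_\infty:=\mu^0$.

Write $\bar\mu^j=a_j\mu^0$, with $a_j=1$ where $f_0=0$. The **shared region** is
$$U=\{0<a_1<1\}\cap\{0<a_2<1\}.$$
By Lemma 2.1(a), we may assume that $a_j=f_j/f_0$ and $u^j=0$ everywhere on $\{a_j<1\}$, and in particular on $U$.

## 3 The Large-Sample Limit of LOPT

### 3.1 Monotonicity of the Active Part

**Lemma 3.1.** *Let $w'\le w$, and suppose that the problems $(\rho,\mu;w)$ and $(\rho',\mu';w')$ have unique optimal plans. Their destroyed parts $D=\rho-A(\rho,\mu;w)$ and $D'=\rho'-A(\rho',\mu';w')$ satisfy*
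$$|(D-D')_+|\le|(\rho-\rho')_+|+|(\mu'-\mu)_+|.$$

We use three consequences, valid whenever the plans are unique:
$$\mu'\le\mu,\ w'\le w\ \Longrightarrow\ A(\rho,\mu';w')\le A(\rho,\mu;w),\tag{4}$$
$$\rho\le\rho'\ \Longrightarrow\ \rho-A(\rho,\mu;w)\le\rho'-A(\rho',\mu;w),\tag{5}$$
$$|A(\rho,\mu;w)-A(\rho',\mu';w)|\le2|\rho-\rho'|+|\mu-\mu'|.\tag{6}$$
We also need a condition that forces an atom to be used.

**Lemma 3.2.** *Let $\rho$ be finitely supported, with an atom at $x$. Let $V$ be a Borel set such that, for every $y\in V$, the atom $x$ is strictly the nearest to $y$ and $\|x-y\|^2<w(y)$. Then every optimal plan satisfies $\gamma_0(\{x\})\ge\min(\rho(\{x\}),\mu(V))$.*

The next result reduces the behavior of (3) to a single number, the overlap of the two active parts.

**Proposition 3.3.** *Let $\rho_n\to\mu^0$ and $\eta^j_n\to\mu^j$ weakly, and let $\alpha^j_n$ be the active part of any optimal plan for $OPT_\lambda(\rho_n,\eta^j_n)$. Then the velocity and creation terms converge to their population values, and*
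$$LOPT_{\rho_n}(\eta^1_n,\eta^2_n)=LOPT_{\mu^0}(\mu^1,\mu^2)+2\lambda\Big(\int a_1\wedge a_2\,d\mu^0-|\alpha^1_n\wedge\alpha^2_n|\Big)+o(1).$$

### 3.2 The Matching Copula

Near a point of $U$, at scale $n^{-1/d}$, the samples resemble Poisson processes. For $0<r<\infty$, let $R$ be a Poisson process of intensity $r$ whose atoms have mass $1/r$. For $r=\infty$, let $R$ be Lebesgue measure. For $a,b\in[0,1]$, let $Y_a,Y'_b$ be Poisson processes of intensities $a,b$ with atoms of unit mass. The three processes are independent.

For an open cube $Q$, put
$$w_Q(y)=\operatorname{dist}(y,Q^c)^2,\qquad A_Q(Y)=A(R|_Q,Y|_Q;w_Q).$$
With this reward, leaving a target point unmatched costs the same as sending it to the boundary of $Q$.

**Definition 3.4.** For $Q_\ell=(0,\ell)^d$, let
$$m_\ell(a)=\ell^{-d}\,\mathbb E|A_{Q_\ell}(Y_a)|,\qquad\theta_\ell(a,b)=\ell^{-d}\,\mathbb E|A_{Q_\ell}(Y_a)\wedge A_{Q_\ell}(Y'_b)|.$$
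The **matching copula** is $\Theta_r=\sup_\ell\theta_\ell$ for $0<r\le\infty$. We set $\Theta_0(a,b)=a\wedge b$.

Recall that a copula is the joint distribution function of two variables that are each uniform on $[0,1]$.

**Theorem 3.5.** *Let $0<r\le\infty$.*

*(i) As $\ell\to\infty$, $m_\ell(a)\to a$ and $\theta_\ell(a,b)\to\Theta_r(a,b)$. For every $\ell$,*
$$0\le\Theta_r(a,b)-\theta_\ell(a,b)\le(a-m_\ell(a))+(b-m_\ell(b)).\tag{7}$$

*(ii) $\Theta_r$ is a symmetric copula with $ab\le\Theta_r(a,b)\le a\wedge b$, and $\Theta_\infty(a,b)=ab$.*

*(iii) $\Theta_r(a,b)<a\wedge b$ on $(0,1)^2$. More precisely, for $r<\infty$, $a\le b$ and every $v>0$,*
$$a-\Theta_r(a,b)\ge\mathbb P\big(\mathrm{Poi}(av)\ge1/r\big)\,\big(e^{-2^drv}-b\big).\tag{8}$$

*(iv) $\Theta_r(a,a)=o(a)$ as $a\to0$.*

### 3.3 LOPT with a Fine Reference

We can now state the main result. It requires no regularity, moment or support condition on the densities.

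**Theorem 3.6.** *In the setting of Section 2.3, suppose that $N\to\infty$ and $N/n\to r\in[0,\infty]$. Then, in probability,*
$$LOPT_{\mu^0_N}(\mu^1_n,\mu^2_n)\longrightarrow LOPT_{\mu^0}(\mu^1,\mu^2)+2\lambda\int_U\big(a_1\wedge a_2-\Theta_r(a_1,a_2)\big)\,d\mu^0.\tag{9}$$
*The last term is positive if and only if $r>0$ and $\mu^0(U)>0$. It is largest for $r=\infty$, where it equals*
$$2\lambda\int_U\Big(f_1\wedge f_2-\frac{f_1f_2}{f_0}\Big)\,dx .$$

Thus an exact reference gives the largest bias. Replacing the random reference by a well-separated point set of comparable size does not remove the bias either.

**Proposition 3.7.** *Let $f_1,f_2$ be continuous, and fix $M,s>0$. Let $\rho_n\to\mu^0$ weakly, where $\rho_n$ is deterministic and has finitely many atoms, of mass at most $M/n$ and at mutual distances at least $2sn^{-1/d}$. If $v$ is the volume of a ball of radius $s$, then*
$$\liminf_n\mathbb E\,LOPT_{\rho_n}(\mu^1_n,\mu^2_n)\ge LOPT_{\mu^0}(\mu^1,\mu^2)+2\lambda\int_U\mathbb P\big(\mathrm{Poi}(v(f_1\wedge f_2))\ge M\big)\,(1-a_1\vee a_2)\,d\mu^0 .$$

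### 3.4 LOPT with a Coarse or Pooled Reference

In the other direction, every convergent discretization of the reference with $o(n)$ atoms is consistent.

**Theorem 3.8.** *(i) For every measure $\rho$ with $N$ atoms,*
$$\mathbb E\,|A(\rho,\mu^j_n)-A(\rho,\mu^j)|\le\sqrt{|\mu^j|N/n}+1/n .$$
*The order $\sqrt{N/n}$ is attained by a grid reference and a uniform target when $N\to\infty$ and $N=o(n)$.*

*(ii) If $\rho_n$ is deterministic, has $o(n)$ atoms and converges weakly to $\mu^0$, then $LOPT_{\rho_n}(\mu^1_n,\mu^2_n)\to LOPT_{\mu^0}(\mu^1,\mu^2)$ in probability.*

One can also keep the fine reference and coarsen only the mass term. Let $LOPT^{\,s}$ be (3) with $|\bar\mu^1-\bar\mu^2|$ replaced by $\sum_Q|\bar\mu^1(Q)-\bar\mu^2(Q)|$, where $Q$ runs over a grid of cubes of side $s$. Its cost per pair is still linear in the number of reference atoms. It agrees with (3) when one target is the reference itself, because the active parts are then ordered.

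**Theorem 3.9.** *If $s_n\to0$ and $\min(n,N)\,s_n^d\to\infty$, then $LOPT^{\,s_n}_{\mu^0_N}(\mu^1_n,\mu^2_n)\to LOPT_{\mu^0}(\mu^1,\mu^2)$ in probability.*

## 4 Applications

**Approximation of OPT Distance:** The sampled OPT cost converges to the population cost. For $\kappa=1$, the population LOPT is at least the population OPT (Appendix K). The bias in (9) therefore adds to the linearization error and cannot cancel it. It appears already for Gaussian translates.

**Corollary 4.1.** *Fix $\lambda>0$ and $0<r\le\infty$.*

*(i) Let $\mu^0$ be any probability measure with a density. For all but at most one $m\in\mathbb R^d$, the bias is positive when $\mu^1=\mu^2=\mathcal N(m,I)$.*

*(ii) Let $\mu^j=\mathcal N(m^j,I)$ for $j=0,1,2$, with $m^1-m^0$ and $m^2-m^0$ linearly independent. Then the bias is positive.*

In the experiment of [1], $r=1$ and $m^0$ is the average of $K$ means on a circle. For $K\ge3$ and almost every choice of these means, (ii) applies to every pair. The relative error measured there thus has a positive limit for every $\lambda$, strictly larger than the population error.

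**Nearest Neighbors:** The bias can reverse the order of two discrepancies.

**Corollary 4.2.** *Let $\mu^0$ be a probability measure with a density, and let $0<r\le\infty$. Fix a sufficiently small $a>0$; for $r=\infty$, any $a<1/2$ will do. With probability tending to one, a sample of $a\mu^0$ is closer in LOPT to an independent sample of $\frac a2\mu^0$ than to an independent sample of $a\mu^0$.*

**Other Discrepancies on the Embedding:** One might try to repair (3) by comparing the weights in another way, for example in the Euclidean or Hellinger distance. Take $N=n$. The optimal plans are then partial matchings, so the $k$th reference atom has an active fraction $P^j_k\in\{0,1\}$ and a velocity $u^j_k$. For a bounded continuous $F\ge0$, put
$$D_F(\mu^1_n,\mu^2_n)=\frac1n\sum_kF(u^1_k,P^1_k,u^2_k,P^2_k).$$

**Corollary 4.3.** *If $D_F\to0$ in probability when $\mu^1=\mu^2=\frac12\mu^0$, then $D_F\to0$ in probability for every pair $\mu^1,\mu^2\le\mu^0$.*

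Hence no atom-by-atom formula of this kind both recognizes two samples of one measure and separates distinct measures dominated by the reference.

## 5 Summary

We computed the large-sample limit of LOPT for measures with densities at a fixed penalty. The velocity and creation terms are consistent, while the mass term is governed by the matching copula. When the shared region has positive mass, a sampled reference gives consistency exactly when $N=o(n)$. Pooling the weights removes this restriction. We did not obtain a rate in (9) or a closed form for $\Theta_r$ with $0<r<\infty$, although (7) brackets $\Theta_r$ by finite-volume quantities. Penalties that shrink with $n$ also remain to be studied.

# Appendix

## A Notation

- $\mathcal L$ is Lebesgue measure, and $\sigma|_S$ is the restriction of $\sigma$ to $S$.
- $\sigma_+$ is the positive part of $\sigma$, and $\alpha\wedge\beta=\alpha-(\alpha-\beta)_+$.
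- Weak convergence is tested against bounded continuous functions.
- $\mathrm{Poi}(t)$ is a Poisson variable with mean $t$.
- A reference atom is *saturated* if all its mass is active.
- Given grids of cubes whose sides tend to zero, $Q_n(x)$ is the cube of the $n$th grid that contains $x$. We discard the null set of points on grid boundaries.
- $\Pi_n\sigma(x)=\sigma(Q_n(x))/\mathcal L(Q_n(x))$ is the cube average of a measure or density $\sigma$. For $f\in L^1$, we have $\Pi_nf\to f$ in $L^1$ and at Lebesgue points.

## B Proof of Lemma 2.1

Suppose that $\rho$ has a density, and let $Z=\{\varphi=0\}$. By (2), for $\gamma$-almost every $(x,y)$, the point $x$ minimizes $\varphi+\|\cdot-y\|^2$. Since $\varphi$ is differentiable almost everywhere, $y=x+\frac12\nabla\varphi(x)$. Off $Z$, (2) gives $\gamma_0=\rho$. On $Z$ the function $\varphi$ is minimal, so $y=x$. It remains to determine $\gamma_0|_Z$.

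(a) If $y\in Z$, then $\psi(y)\ge2\lambda-\varphi(y)=2\lambda$. Thus $\gamma_1=\mu$ on $Z$. Equality in (2) with $y\in Z$ also gives $\|x-y\|^2=2\lambda-\psi(y)-\varphi(x)\le0$. Hence, $\gamma$-almost everywhere, $x\in Z$ if and only if $y\in Z$, and in that case $x=y$. Therefore $\gamma_0|_Z=\gamma_1|_Z=\mu|_Z$. This determines $\gamma$ and proves the claims. It also shows that
$$A(\rho,\mu)\ge\rho\wedge\mu.\tag{10}$$

(b) Mass in $Z$ does not move, so $\gamma_0|_Z\le\rho\wedge\mu=0$. Thus $\gamma_0=\rho|_{Z^c}$. For constant $w$ the problem is symmetric.

(c) Suppose that $\gamma\ne\gamma'$ are both optimal. Decompose the flow $\gamma'-\gamma$ on the bipartite graph of atoms into simple paths and cycles that agree with its signs. Each piece is a multiple of a matrix $h$ with alternating entries $\pm1$, and both $\gamma+\varepsilon h$ and $\gamma'-\varepsilon h$ are admissible for small $\varepsilon>0$. So $h$ has gain zero.

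As a function of one reference atom $x$ on the piece, this gain is a constant plus either $\pm\|x-y\|^2$ or $\|x-y\|^2-\|x-y'\|^2$ with $y\ne y'$. It is a nonconstant polynomial, so it vanishes only on a null set. There are finitely many possible $h$, and they do not depend on the weights. ∎

## C Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* First let the references live on a finite set $\mathcal X$ and the targets on a finite set $\mathcal Y$, regarded as disjoint. Without assuming uniqueness, we prove the inequality for a pair of optimal plans that minimizes $\sum_{x,y}|\gamma_{xy}-\gamma'_{xy}|$. Write $C=\mu-\gamma_1$ and $C'=\mu'-\gamma'_1$.

Draw an arc $x\to y$ when $\gamma'_{xy}>\gamma_{xy}$, and an arc $y\to x$ when $\gamma_{xy}>\gamma'_{xy}$. Let $S$ consist of $S_0=\{x:D(x)>D'(x)\}$ and all vertices reachable from it. We claim that
$$D\ge D'\text{ on }S\cap\mathcal X,\qquad C\le C'\text{ on }S\cap\mathcal Y.\tag{11}$$
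Otherwise, take a simple directed path from some $x_0\in S_0$ to a vertex that violates (11). Let $h=1$ on its arcs $x\to y$ and $h=-1$ on its arcs $y\to x$.

For small $\varepsilon>0$, the matrices $\gamma+\varepsilon h$ and $\gamma'-\varepsilon h$ are nonnegative, and their marginals change only at the endpoints. The possible increases are:

- for $\gamma$ at $x_0$, where $D(x_0)>0$;
- for $\gamma$ at a terminal vertex $y_1$, where $C(y_1)>0$;
- for $\gamma'$ at a terminal vertex $x_1$, where $D'(x_1)>0$.

Both new plans are therefore admissible. The sum of their gains changes by $0$ or by $\varepsilon(w-w')(y_1)\ge0$, so both remain optimal. They are strictly closer to each other, which is a contradiction. This proves (11).

No arc leaves $S$. Hence $(\gamma_0-\gamma'_0)(S\cap\mathcal X)\ge(\gamma_1-\gamma'_1)(S\cap\mathcal Y)$. Together with (11), this gives
$$|(D-D')_+|=(D-D')(S\cap\mathcal X)\le(\rho-\rho')(S\cap\mathcal X)+(\mu'-\mu)(S\cap\mathcal Y)+(C-C')(S\cap\mathcal Y).$$
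The last term is nonpositive, which proves the finite case.

In general, push all four measures forward by finite-valued Borel maps that converge pointwise to the identity. This does not increase the right side of the inequality. By stability and uniqueness, the chosen plans converge weakly to the optimal ones. The left side is lower semicontinuous, because $|\sigma_+|$ is the supremum of $\int g\,d\sigma$ over continuous $0\le g\le1$. ∎

*Proof of Lemma 3.2.* Suppose that $x$ is not saturated and that some mass of $\mu|_V$ is not coupled to $x$. That mass is either created or coupled to a farther atom. Coupling a small fraction of it to $x$ instead strictly increases the gain. Thus either $x$ is saturated or it is coupled to all of $\mu|_V$. ∎

## D Proof of Proposition 3.3

By stability and Lemma 2.1(a), the plans $\gamma^j_n$ converge weakly to $\gamma^j$. So the total active and created masses converge. Since $|\alpha-\beta|=|\alpha|+|\beta|-2|\alpha\wedge\beta|$, only the velocity term remains to be treated.

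We have $(\alpha^1_n+\alpha^2_n-\rho_n)_+\le\alpha^1_n\wedge\alpha^2_n\le\alpha^j_n$. Therefore every weak limit point of $\alpha^1_n\wedge\alpha^2_n$ has the form $\vartheta\mu^0$, with
$$(a_1+a_2-1)_+\le\vartheta\le a_1\wedge a_2.\tag{12}$$
The two bounds coincide wherever one of the $a_j$ is $0$ or $1$. Pass to a subsequence along which such a limit exists.

Choose bounded continuous fields $v^j$ with $\int\|u^j-v^j\|\,d\bar\mu^j\le\varepsilon$. All the plans live on the closed set $\{\|x-y\|^2\le2\lambda\}$. By Jensen's inequality, the velocities $u^j_n$ satisfy
$$\limsup_n\int\|u^j_n-v^j\|\,d\alpha^j_n\le\lim_n\int\|y-x-v^j(x)\|\,d\gamma^j_n\le\varepsilon .$$
The function $H(z)=\min(\|z\|^2,2\lambda)$ is bounded and Lipschitz. Replace $u^j_n$ by $v^j$, pass to the limit, and then let $\varepsilon\to0$. The velocity term converges to $\int H(u^1-u^2)\,\vartheta\,d\mu^0$. On $U$ the integrand vanishes, and off $U$ we have $\vartheta=a_1\wedge a_2$. So the limit is the population velocity term along every such subsequence. ∎

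## E Proof of Theorem 3.5

**(i)** Let $Q'\subset Q$ be cubes. Almost surely, $R$ charges neither $\partial Q'$ nor the atoms of $Y_a$. With the reward $w_{Q'}$, transport then takes place only inside $Q'$. Since $w_{Q'}\le w_Q$, (4) gives
$$A_{Q'}(Y_a)\le A_Q(Y_a).\tag{13}$$
Packing translates of $Q_\ell$ into $Q_L$ yields $\theta_L\ge(\ell\lfloor L/\ell\rfloor/L)^d\theta_\ell$. Hence $\theta_L\to\sup_\ell\theta_\ell$.

Clearly $m_\ell(a)\le a$. Divide lengths by $\ell$ and masses by $\ell^d$. This multiplies all gains by the same constant, and the rescaled measures converge weakly in probability to $\mathcal L|_{Q_1}$ and $a\mathcal L|_{Q_1}$. In the limit problem, the identity plan attains the upper bound $a\int w_{Q_1}dx$. Since $w_{Q_1}>0$ on $Q_1$, every optimal plan has mass $a$. Stability and Fatou's lemma give $m_\ell(a)\to a$.

Whenever $\beta^j\le\alpha^j$, we have
$$0\le\alpha^1\wedge\alpha^2-\beta^1\wedge\beta^2\le(\alpha^1-\beta^1)+(\alpha^2-\beta^2).\tag{14}$$
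Take for $\alpha^j$ the active parts in $Q_{k\ell}$, and for $\beta^j$ the sums of the active parts in its $k^d$ subcubes. Taking expected masses and letting $k\to\infty$ proves (7).

**(ii)** Symmetry and the bound $\Theta_r\le a\wedge b$ are immediate. Since $\mathbb ER=\mathcal L$, the measure $\mathbb EA_{Q_\ell}(Y_a)$ has a density $q_a$. We first show that $q_a\le a$ almost everywhere.

For a Borel set $S\subset Q_\ell$ and $z\in Q_{L-\ell}$, (13) and stationarity give $\int_Sq_a\le\mathbb EA_{Q_L}(Y_a)(z+S)$. Integrating over $z$,
$$(L-\ell)^d\int_Sq_a\,dx\le\mathcal L(S)\,\mathbb E|A_{Q_L}(Y_a)|\le\mathcal L(S)\,aL^d.$$
Letting $L\to\infty$ proves the bound. The average of $q_a$ over $Q_\ell$ is $m_\ell(a)$, which tends to $a$. Therefore
$$\ell^{-d}\int_{Q_\ell}q_aq_b\,dx\longrightarrow ab.\tag{15}$$

If $r=\infty$, Lemma 2.1(b) shows that the two active parts are restrictions of $\mathcal L$ to independent random sets. The left side of (15) then equals $\theta_\ell(a,b)$, so $\Theta_\infty(a,b)=ab$.

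If $r<\infty$, add to $R$ an atom of mass $1/r$ at $x$, and let $P_x,P'_x\in[0,1]$ be its active fractions for the two targets. The Mecke formula gives $\mathbb EP_x=q_a(x)$ and $\mathbb EP'_x=q_b(x)$ for almost every $x$. It also gives
$$\ell^d\theta_\ell(a,b)=\int_{Q_\ell}\mathbb E[P_x\wedge P'_x]\,dx\ge\int_{Q_\ell}\mathbb E\big[\mathbb E[P_x\mid R]\,\mathbb E[P'_x\mid R]\big]\,dx .$$
By (5), neither conditional expectation increases when a further point is added to $R$, for almost every configuration and location. Two bounded Poisson functionals with this property are nonnegatively correlated (the Harris–FKG inequality [15, Chapter 20]). So the last integrand is at least $q_a(x)q_b(x)$, and (15) gives $\Theta_r\ge ab$.

The two bounds imply $\Theta_r(a,0)=0$ and $\Theta_r(a,1)=a$. Finally, couple each target process increasingly in its intensity. The active parts then increase by (4), and the minimum is supermodular. Thus $\Theta_r$ has nonnegative increments on rectangles, so it is a copula.

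**(iii)** For $r=\infty$, this follows from (ii). Let $r<\infty$, and let $s$ be the radius of a ball of volume $v$. Let $I$ be the set of atoms $x$ of $R$ whose open ball of radius $2s$ lies in $Q_\ell$ and contains no other atom of $R$. For $\ell>4s$, the Mecke formula gives
$$\mathbb ER(I)=(\ell-4s)^de^{-2^drv}.$$
Write $A=A_{Q_\ell}(Y_a)$ and $A'=A_{Q_\ell}(Y'_b)$. By Lemma 3.2, an atom $x\in I$ is saturated in $A$ if its open ball of radius $s$ contains at least $1/r$ points of $Y_a$. Conditionally on $(R,Y'_b)$, this has probability $p=\mathbb P(\mathrm{Poi}(av)\ge1/r)$. Hence
$$\ell^d\big(m_\ell(a)-\theta_\ell(a,b)\big)=\mathbb E|(A-A')_+|\ge p\,\mathbb E(R-A')(I)\ge p\,\big(\mathbb ER(I)-b\ell^d\big).$$
Dividing by $\ell^d$ and letting $\ell\to\infty$ gives (8). For $a>0$ and $b<1$, its right side is positive when $v$ is small.

**(iv)** The numbers $K,K'$ of target points in $Q_\ell$ are independent nonnegative integers, so $\theta_\ell(a,a)\le\ell^{-d}\mathbb E[KK']=a^2\ell^d$.

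Let $c_\ell$ be the expected active mass when the target is a single uniform point $y\in Q_\ell$. All of its mass is transported if the open ball of radius $\operatorname{dist}(y,Q_\ell^c)$ around $y$ has $R$-mass at least one. Thus $c_\ell\to1$. The event $\{K=1\}$ gives $m_\ell(a)\ge ae^{-a\ell^d}c_\ell$. By (7),
$$\limsup_{a\to0}\Theta_r(a,a)/a\le2(1-c_\ell),$$
and we let $\ell\to\infty$. ∎

## F Proof of Theorem 3.6

The case $r=0$ follows from Theorem 3.8(ii), which is proved independently in Appendix H, by conditioning on the reference sample. Assume that $r>0$, and put $\alpha^j_n=A(\mu^0_N,\mu^j_n)$. The samples converge weakly almost surely. By Proposition 3.3, (9) follows if we show that
$$|\alpha^1_n\wedge\alpha^2_n|\to\int\Theta_r(a_1,a_2)\,d\mu^0\quad\text{in probability.}$$
The remaining assertions then follow from Theorem 3.5.

By (6), resampling one target point changes the overlap by at most $2/n$. Resampling one reference point changes it by at most $8/N$. The Efron–Stein inequality bounds its variance by $O(1/n+1/N)$. So it suffices to find the limiting mass of $\sigma_n:=\mathbb E(\alpha^1_n\wedge\alpha^2_n)$.

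The idea is to bound each active part from below by one computed in microscopic cubes. On $U$ the two have almost the same mass, so they are close in total variation there.

### F.1 Outside the shared region

Stability and bounded convergence give $\mathbb E\alpha^j_n\to a_j\mu^0$ weakly. Also $\mathbb E\alpha^j_n\le\mathbb E\mu^0_N\le\mu^0$. Approximating indicators by continuous functions in $L^1(\mu^0)$, we obtain
$$\mathbb E\alpha^j_n(S)\to\int_Sa_j\,d\mu^0\qquad\text{for every Borel set }S.\tag{16}$$
We have $0\le\sigma_n\le\mathbb E\alpha^j_n$ and $\sigma_n\ge\mathbb E\alpha^1_n+\mathbb E\alpha^2_n-\mu^0$. Split $U^c$ into four Borel sets, on each of which one of the $a_j$ is identically $0$ or identically $1$. Applying (16) on each set gives
$$\sigma_n(U^c)\to\int_{U^c}a_1\wedge a_2\,d\mu^0=\int_{U^c}\Theta_r(a_1,a_2)\,d\mu^0 .$$

### F.2 Localization

Fix $L>0$, and take the grid of cubes of side $Ln^{-1/d}$. Let $w_n=\sum_Qw_Q$, so that $w_n\le2\lambda$ for large $n$. The problem with reward $w_n$ splits over the cubes. By (4),
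$$\beta^j_n:=\sum_QA(\mu^0_N|_Q,\mu^j_n|_Q;w_Q)=A(\mu^0_N,\mu^j_n;w_n)\le\alpha^j_n .$$

Let $x\in U$ be a Lebesgue point of $f_0,f_1,f_2$, and put $\ell=\ell(x)=Lf_0(x)^{1/d}$. Map $Q_n(x)$ onto $Q_\ell$ by a translation and a dilation, and multiply all masses by $n$.

The number of points of the $j$th target in the cube is binomial. Its success probability tends to zero, and its mean tends to $L^df_j(x)=a_j(x)\ell^d$. Given this number, the rescaled points are independent, with a common density that converges in $L^1$ to the uniform one. We can therefore couple the rescaled targets with $Y_{a_1(x)}|_{Q_\ell}$ and $Y'_{a_2(x)}|_{Q_\ell}$ so that they agree with probability tending to one.

If $r<\infty$, the same argument couples the reference locations with those of $R|_{Q_\ell}$. Their rescaled masses are $n/N\to1/r$. By (6), the rescaled active parts converge in total variation, in probability. Hence so does their overlap.

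If $r=\infty$, the rescaled reference converges weakly in probability to $\mathcal L|_{Q_\ell}$. Indeed, its integral against a bounded continuous function has the correct limiting mean and variance $O(n/N)$. By stability, the active parts converge weakly in probability. By Lemma 2.1(b), their limits have densities with values in $\{0,1\}$. The argument for (12) applies here, and its two bounds coincide. So the mass of the overlap converges in this case too.

All these masses are bounded by the numbers of target points in the cube, which are bounded in $L^2$. Their expectations therefore converge. Undoing the scaling, for almost every $x\in U$,
$$\Pi_n\mathbb E\beta^j_n(x)\to f_0(x)\,m_{\ell(x)}(a_j(x)),\qquad\Pi_n\mathbb E(\beta^1_n\wedge\beta^2_n)(x)\to f_0(x)\,\theta_{\ell(x)}(a_1(x),a_2(x)).\tag{17}$$

### F.3 Mass balance

For any densities $0\le g_n\le f_0$ and any Borel set $S$,
$$\Big|\int_S(g_n-\Pi_ng_n)\,dx\Big|\le\int f_0\,|1_S-\Pi_n1_S|\,dx\to0.\tag{18}$$
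Moreover, $\Pi_ng_n\le\Pi_nf_0$, and $\Pi_nf_0\to f_0$ in $L^1$. Dominated convergence lets us integrate (17) over $U$, and (18) removes the averaging:
$$\mathbb E\beta^j_n(U)\to\int_Um_{\ell(x)}(a_j)\,d\mu^0,\qquad\mathbb E(\beta^1_n\wedge\beta^2_n)(U)\to\int_U\theta_{\ell(x)}(a_1,a_2)\,d\mu^0 .$$
Combining this with (14) and (16),
$$\limsup_n\Big|\sigma_n(U)-\int_U\theta_{\ell(x)}(a_1,a_2)\,d\mu^0\Big|\le\sum_{j=1,2}\int_U\big(a_j-m_{\ell(x)}(a_j)\big)\,d\mu^0 .$$
Now let $L\to\infty$, so that $\ell(x)\to\infty$ on $U$. Theorem 3.5(i) and bounded convergence give $\sigma_n(U)\to\int_U\Theta_r(a_1,a_2)\,d\mu^0$. ∎

## G Proof of Proposition 3.7

Put $\alpha^j_n=A(\rho_n,\mu^j_n)$. Let $p^j_n(x)$ be the probability that the open ball of radius $sn^{-1/d}$ around $x$ contains at least $M$ points of the $j$th sample. Since $f_j$ is continuous, $p^j_n$ converges locally uniformly to the continuous function $p^j=\mathbb P(\mathrm{Poi}(vf_j)\ge M)$.

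For large $n$, Lemma 3.2 shows that an atom $x$ of $\rho_n$ is saturated in $\alpha^j_n$ on this event. By independence of the two samples,
$$\mathbb E\alpha^1_n-\mathbb E(\alpha^1_n\wedge\alpha^2_n)=\mathbb E(\alpha^1_n-\alpha^2_n)_+\ge p^1_n\,(\rho_n-\mathbb E\alpha^2_n).$$
Let $\vartheta\mu^0$ be a weak limit point of the tight sequence $\mathbb E(\alpha^1_n\wedge\alpha^2_n)$. Testing against compactly supported functions gives $a_1-\vartheta\ge p^1(1-a_2)$. By symmetry, $a_2-\vartheta\ge p^2(1-a_1)$. Hence
$$a_1\wedge a_2-\vartheta\ge(p^1\wedge p^2)(1-a_1\vee a_2).$$
We conclude by taking expectations in Proposition 3.3, where all terms are uniformly bounded. ∎

## H Proof of Theorem 3.8

**(i)** Write $\mu=\mu^j$ and $\rho=\sum_k\rho_k\delta_{x_k}$. By Lemma 2.1(b), the optimal plan for $(\rho,\mu)$ is $\sum_k\delta_{x_k}\otimes\mu|_{V_k}$ for disjoint Borel sets $V_k$. Define
$$\rho'=\sum_k\big(\rho_k-\mu(V_k)+\mu_n(V_k)\big)\delta_{x_k},\qquad\gamma'=\sum_k\delta_{x_k}\otimes\mu_n|_{V_k}.$$
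The destroyed part of $\gamma'$ is $\rho'-\gamma'_0=\rho-A(\rho,\mu)$. Almost surely, $\gamma'$ satisfies (2) with the potentials of $(\rho,\mu)$, so it is optimal for $(\rho',\mu_n)$.

By Lemma 2.1(c), the problems $(\rho,\mu_n)$ and $(\rho',\mu_n)$ almost surely have unique plans. Applying Lemma 3.1 to them in both directions gives
$$|A(\rho,\mu_n)-A(\rho,\mu)|\le|\rho-\rho'|=\sum_k|\mu_n(V_k)-\mu(V_k)|.$$
The variance of $\mu_n(V_k)$ is at most $\mu(V_k)/n$, and the absolute biases sum to at most $1/n$. The Cauchy–Schwarz inequality gives the bound.

For sharpness, divide $Q_1$ into $N$ equal cubes $V_k$, put mass $1/N$ at each center, and take $\mu=\frac12\mathcal L|_{Q_1}$. For large $N$, coupling every point to its nearest center is optimal, so each active weight is $1/(2N)$. By Lemma 3.2, the sampled active weight is at least $\min(1/N,\mu_n(V_k))$. When $N=o(n)$, the central limit theorem shows that this exceeds $1/(2N)+(nN)^{-1/2}$ with probability bounded away from zero. Summing over $k$ gives a lower bound of order $\sqrt{N/n}$.

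**(ii)** By (i) and Proposition 3.3, it suffices to show that every weak limit point $\vartheta\mu^0$ of $A(\rho_n,\mu^1)\wedge A(\rho_n,\mu^2)$ has $\vartheta=a_1\wedge a_2$. By (12), only the lower bound on $U$ is needed. From (4), stability and (10),
$$A(\rho_n,\mu^1)\wedge A(\rho_n,\mu^2)\ge A(\rho_n,\mu^1\wedge\mu^2)\longrightarrow A(\mu^0,\mu^1\wedge\mu^2)\ge\mu^0\wedge\mu^1\wedge\mu^2 .$$
On $U$, the last measure equals $(a_1\wedge a_2)\mu^0$. ∎

## I Proof of Theorem 3.9

Use the grid of side $s_n$, and let $g_n=\Pi_nA(\mu^0_N,\mu^j_n)$ and $g=a_jf_0$. The pooled mass term is $\lambda$ times the $L^1$ distance between the functions $g_n$ of the two targets. By Proposition 3.3, it suffices to prove that $\mathbb E\|g_n-g\|_{L^1}\to0$.

Let $Z=\{a_j<1\}$. The proofs of (16) and (18) apply unchanged, and they give $\mathbb E\int_S(g_n-g)\,dx\to0$ for $S=Z$ and $S=Z^c$. A one-sided estimate on each set is therefore enough.

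On $Z^c$, we have $g=f_0$ and $g_n\le\Pi_n\mu^0_N$. Histograms of any density converge in expected $L^1$ norm when $s_n\to0$ and $Ns_n^d\to\infty$ [16]. Thus $\mathbb E\int_{Z^c}(g_n-g)_+\,dx\to0$.

Let $x\in Z$ be a Lebesgue point of $f_0$ and $f_j$, so that $g(x)=f_j(x)<f_0(x)$. For $Q=Q_n(x)$ and large $n$, (4) gives
$$g_n(x)\ge s_n^{-d}\,|A(\mu^0_N|_Q,\mu^j_n|_Q;w_Q)|.$$
Rescale $Q$ to $Q_1$ and divide masses by $s_n^d$. The two measures converge weakly in probability to $f_0(x)\mathcal L|_{Q_1}$ and $f_j(x)\mathcal L|_{Q_1}$. As in the proof of Theorem 3.5(i), the right side tends to $f_j(x)$ in probability. Dominated convergence gives $\mathbb E\int_Z(g-g_n)_+\,dx\to0$. ∎

## J Proof of Corollary 4.1

**(i)** Let $a$ be the active fraction for the target $\mathcal N(m,I)$. The Gaussian density is positive, so $U=\{a<1\}$. If $\mu^0(U)=0$, the optimal plan is a full coupling with bounded displacements, and it is optimal for balanced OT. As in Appendix B, it is induced from the Gaussian side by $\mathrm{id}+\frac12\nabla\psi_m$, with $\psi_m$ bounded and Lipschitz.

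Suppose that this happens for two means $m,m'$. Translating one marginal preserves optimality for balanced quadratic OT, and the optimal map is unique. Hence, for almost every $y\in\mathbb R^d$,
$$m+\tfrac12\nabla\psi_m(y+m)=m'+\tfrac12\nabla\psi_{m'}(y+m').$$
The bounded function $\psi_{m'}(\cdot+m')-\psi_m(\cdot+m)$ then has constant gradient $2(m-m')$. This forces $m=m'$. For every other mean, $\mu^0(U)>0$ and Theorem 3.6 applies.

**(ii)** Translate so that $m^0=0$, and let $e_j=m^j/\|m^j\|$. Projecting a plan onto the line spanned by $e_j$ does not decrease its gain. Conversely, a plan between the projected Gaussians lifts with the same gain, by leaving the orthogonal Gaussian component fixed. By uniqueness, $a_j(x)$ is the one-dimensional active fraction evaluated at $x\cdot e_j$.

Apply (i) in dimension one with reference $\mathcal N(0,1)$, for which the exceptional mean is $0$. It gives $\{0<a_j<1\}=\{x\cdot e_j\in S_j\}$, up to a null set, for some $S_j\subset\mathbb R$ of positive length. Under $\mu^0$, the pair $(x\cdot e_1,x\cdot e_2)$ has a positive density on $\mathbb R^2$. Therefore $\mu^0(U)>0$. ∎

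## K Remaining Proofs for Section 4

*Population LOPT dominates OPT.* Restrict $\bar\mu^1\wedge\bar\mu^2$ to $\{\|u^1-u^2\|^2<2\lambda\}$, and push it forward by $(\mathrm{id}+u^1,\mathrm{id}+u^2)$. By Lemma 2.1(a), the result belongs to $\Gamma_\le(\mu^1,\mu^2)$. Its OPT cost equals (3) with $\kappa=1$.

*Proof of Corollary 4.2.* If $\mu^j\le\mu^0$, the identity plan has the largest possible gain $2\lambda|\mu^j|$. Thus $\bar\mu^j=\mu^j$, $u^j=0$ and $\nu^j=0$. For the targets $a\mu^0$ and $b\mu^0$, the limit in (9) is
$$\lambda\big(a+b-2\Theta_r(a,b)\big).$$
For $b=a$, this is $\lambda(2a-o(a))$ by Theorem 3.5(iv). For $b=a/2$, it is at most $3\lambda a/2$. When $r=\infty$, the two values are $\lambda(2a-2a^2)$ and $\lambda(3a/2-a^2)$, and the first is larger for $a<1/2$. ∎

*Proof of Corollary 4.3.* Let $\mu^1,\mu^2\le\mu^0$. The sampled plans converge to identity plans, so $n^{-1}\sum_k\|u^j_k\|^2\to0$. Replacing the velocities by zero therefore changes $D_F$ by $o(1)$. By Appendix F,
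$$D_F\to\sum_{\epsilon,\epsilon'\in\{0,1\}}\pi_{\epsilon\epsilon'}\,F(0,\epsilon,0,\epsilon')$$
in probability, where
$$\pi_{11}=\int\Theta_1(a_1,a_2)\,d\mu^0,\quad\pi_{10}=|\mu^1|-\pi_{11},\quad\pi_{01}=|\mu^2|-\pi_{11},\quad\pi_{00}=|\mu^0|-|\mu^1|-|\mu^2|+\pi_{11}.$$
For $\mu^1=\mu^2=\frac12\mu^0$, all four coefficients are positive, because $\frac14\le\Theta_1(\frac12,\frac12)<\frac12$. A zero limit forces the four values $F(0,\epsilon,0,\epsilon')$ to vanish. The limit is then zero for every pair dominated by $\mu^0$. ∎
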